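# PARAMETER-FREE DECENTRALIZED ONLINE NON-CONVEX OPTIMIZATION AT EVERY ORDER OF SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In decentralized online non-convex optimization (D-ONO), $n$ agents observe noisy gradients at the points they play, and each pays the squared gradient norm of the global loss. The best known regret bound grows as $\sqrt{(1+V)T/n}$, where $V$ bounds the variation of the losses. It requires $V$ in advance and does not improve for smoother losses. We determine the minimax regret, up to logarithmic factors, for every real order of smoothness $p\ge1$ and every connected graph. With diameter $D$, noise variance $\sigma^2$ and $q=\min\{p,3\}$, it is the smaller of $T$ and

$$D(1+V)+T\left(\frac{\sigma^2(1+V)}{nT}\right)^{\frac{4q}{7q+1}}.$$

Whenever this is below $T$, one algorithm attains it without knowing $V$ or $p$. The lower bound holds for all randomized algorithms. Thus the regret falls from $T^{1/2}$ to $T^{5/11}$ at Lipschitz third derivatives, and no further smoothness helps, although offline stochastic rates keep improving with $p$.

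## 1 INTRODUCTION

D-ONO models a network that must keep learning while its data drift. In round $t$, agent $i$ plays $x_{i,t}$, observes a noisy gradient of its own loss $f_{i,t}$ there, and exchanges messages with its neighbors. Its individual local regret is $\sum_t\|\nabla f_t(x_{i,t})\|^2$, where $f_t$ is the average loss.

Anonymous (2026) gave an algorithm, ADGT, with regret $\tilde O(\rho^{-1/2}(1+V)+\sigma\sqrt{(1+V)T/n})$, where $\rho$ is the spectral gap. They proved a matching lower bound for linear-span algorithms on losses with Lipschitz gradients. Two questions remain.

First, the stepsize of ADGT depends on $V$, which no agent can observe. Is this knowledge necessary? Second, many losses have derivatives of high order. How much regret does this save? Offline methods exploit such derivatives by querying extrapolated points with large gradients, and an online learner would pay for each of those queries.

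We answer both questions. Throughout, write

$$\chi=\frac{\sigma^2(1+V)}{nT},\qquad q=\min\{p,3\},\qquad \alpha=\frac{4q}{7q+1},\qquad \Phi=D(1+V)+T\chi^{\alpha}.\tag{1}$$

Table 1: Individual local regret under stochastic gradient feedback, for $\Phi\le T$.

| Smoothness | Source | Regret | Needs $V$ |
|---|---|---|---|
| $p=1$ | Anonymous (2026) | $\tilde O(\rho^{-1/2}(1+V)+T\chi^{1/2})$ | yes |
| $1\le p\le3$ | Theorem 4.2, Corollary 5.3 | $\tilde\Theta(D(1+V)+T\chi^{4p/(7p+1)})$ | no |
| $p\ge3$ | Theorem 4.2, Corollary 5.3 | $\tilde\Theta(D(1+V)+T\chi^{6/11})$ | no |

Our contributions are the following.

- We introduce Accelerated Descent with Jumps (ADJ), which has regret $O(\Phi\log T)$ when tuned. It runs an accelerated method designed for convex functions. One random jump per epoch then makes up, in expectation, for every convexity inequality that failed.
- We give a version with regret $\tilde O(\Phi)$ for all $V$ and $p$ simultaneously. Already for $p=1$, it matches ADGT up to logarithms without knowing $V$.
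- We prove that every randomized algorithm has regret $\Omega(\min\{T,\Phi\})$ on every graph. In particular, the exponent stops improving at $p=3$.

### 1.1 Related Work

**Online non-convex optimization.** Hazan et al. (2017) introduced local regret for window-averaged losses. Guan et al. (2024) studied the unaveraged version and obtained the rate $\sqrt{(1+V)T}$ for one agent. Anonymous (2026), the closest work, extended this to networks. We share its regret measure and its use of blocks. We aggregate over a spanning tree, as Tyurin & Richtárik (2024) do.

**Higher-order smoothness.** With exact gradients, Carmon et al. (2017) find an $\epsilon$-stationary point in $\tilde O(\epsilon^{-7/4})$ queries for $p=2$ and $\tilde O(\epsilon^{-5/3})$ for $p=3$. Building on Carmon et al. (2021), Zhou (2026) proved these exponents optimal and showed that they saturate at $p=3$. Zhang et al. (2026) treat randomized methods. With noisy gradients the offline exponent does not saturate: it is $7/2$ for $p=2$ (Cutkosky & Mehta, 2020) and at most $(3p+1)/p$ for integer $p\ge2$ (He, 2024). These works bound the cost of finding one good point, not the gradients at the points queried.

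**Sources of our techniques.** Our momentum schedule and potential are modeled on convex methods for making gradients small (Kim & Fessler, 2021; Lee et al., 2021). Turning a violated convexity inequality into descent is due to Carmon et al. (2017). Yu et al. (2018) use a random sign to cancel a cubic term, and Li & Lin (2023) restart after large movement. Our jump needs neither function values nor the identity of the violated inequality. Parameter search by testing gradient norms appears offline in Attia & Koren (2024). Our hard function is a variant of Zhou's block chain. We hide it by a random rotation (Carmon et al., 2020) and a modification of the oracle of Arjevani et al. (2023).

### 1.2 Paper Organization

Section 2 fixes the model and Section 3 gives the algorithms. Sections 4 and 5 state the upper and lower bounds, which are proved in Appendices A and B. Section 6 concludes.

## 2 PRELIMINARIES

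### 2.1 Notations and Assumptions

The agents form a connected undirected graph of diameter $D$, with $D=1$ if $n=1$. The losses $f_{i,t}:\mathbb R^d\to\mathbb R$ are fixed in advance, and $f_t=\frac1n\sum_if_{i,t}$. Norms are Euclidean or operator norms, and $\|\cdot\|_\infty$ is the supremum over $\mathbb R^d$. Constants $c,C>0$ depend only on $p,M,L,H$ and may change from line to line.

**Assumption 2.1.** $f_{i,t}(0)-\inf f_{i,t}\le M$ for all $i,t$.

**Assumption 2.2 (smoothness of order $p\ge1$).** Each $\nabla f_{i,t}$ is $L$-Lipschitz, and

$$\|\nabla^{\lceil p\rceil}f_{i,t}(x)-\nabla^{\lceil p\rceil}f_{i,t}(y)\|\le H\|x-y\|^{p+1-\lceil p\rceil}.$$

**Assumption 2.3.** Agent $i$ receives an unbiased estimate $g_{i,t}$ of $\nabla f_{i,t}(x_{i,t})$ with variance at most $\sigma^2$. The oracle uses independent randomness for different $(i,t)$.

**Assumption 2.4.** $\sum_{t=2}^T\max_i\|f_{i,t}-f_{i,t-1}\|_\infty\le V$.

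For integer $p$, Assumption 2.2 says that the $p$-th derivative is Lipschitz. Bounded losses satisfy Assumption 2.1, so the case $p=1$ contains the setting of Anonymous (2026).

### 2.2 Individual Local Regret and Algorithm Class

The regret of agent $i$ is $\mathcal R_i(T)=\sum_{t=1}^T\|\nabla f_t(x_{i,t})\|^2$.

**Definition 2.5.** In a *decentralized algorithm*, each agent sends arbitrary messages to its neighbors after every round. Its decisions and messages are measurable functions of its past feedback, the messages it has received, and a shared random seed.

No span condition is imposed. Feedback is received at the played point, as in ADGT.

## 3 ALGORITHM

We describe the algorithms for $L=1$. In general, divide the feedback and $\sigma$ by $L$. Put $\bar\sigma^2=\sigma^2/n$.

**Communication.** Fix a breadth-first spanning tree. Subtree sums are pipelined to the root and decisions are pipelined back, using one vector per direction, tree edge and round. All agents can therefore play a common point in round $t$ that depends on the averages $\bar g_{t'}=\frac1n\sum_ig_{i,t'}$ for $t'\le t-2D$.

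Given $b\ge2D$, a *slot* consists of $2b$ rounds at one point. Its *feedback* is the mean of $\bar g_t$ over its first $b$ rounds, which is available in time for the next slot.

**Weights.** For $K\ge128$ and $0\le k\le K-40$, let

$$s_k=K-k,\qquad A_k=K^2/s_k^2,\qquad W_k=K^2(1/20-1/s_k).$$

For $k\ge1$, let $a_k=A_k-A_{k-1}$, $\theta_k=a_k/A_k$ and $\gamma_k=1+2\theta_kW_k/A_k$.

**Jump law.** For $\mu\in\{0,2\}$ and $\Lambda\ge6$, put $\beta=\Lambda(1-\mu)/(\Lambda-\mu^2)$. The equation $\omega^2=\Lambda+\beta(\omega-\mu)$ has one root on each side of $\mu$. Let $\mathcal J(\mu,\Lambda)$ be the law on these roots with mean $\mu$.

> **Algorithm 1** ADJ$(b,K,\epsilon)$, with $K=0$ or $K\ge128$
>
> Start from $y_0=0$ and repeat the following *epoch*.
>
> 1. *Query 0.* Play $y_0$ for one slot, with feedback $g_0$. Set $x_0=y_0-g_0$, $m_0=0$ and $B_0=\|g_0\|^2$. If $K=0$, start the next epoch at $x_0$.
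> 2. *Queries $k=1,\dots,K-40$.* Play $y_k=x_{k-1}-\gamma_km_{k-1}$ for $\lceil A_k\rceil$ slots. After each slot, let $g_k$ be the sum of this query's feedback so far, divided by $\lceil A_k\rceil$, and compute
> $$m_k=(1-\theta_k)m_{k-1}+\theta_kg_k,\qquad B_k=\sum_{j=0}^kA_j\|g_j\|^2+K^2\|m_k\|^2.$$
> If $B_k>K^2\epsilon^2$, *interrupt*: go to step 3 with $\tau=k-1$. If the query ends uninterrupted, set $x_k=y_k-g_k$. If no query is interrupted, set $\tau=K-40$.
> 3. *Jump.* Draw $k$ uniformly from $\{1,\dots,K\}$. If $k>\tau$, set $x^+=x_\tau$. Otherwise choose, with probability $1/2$ each,
> $$x^+=y_k+\omega(x_{k-1}-y_k),\quad\omega\sim\mathcal J(0,2KA_{k-1}),$$
> $$\text{or}\quad x^+=y_k+\omega(x_\tau-y_k),\quad\omega\sim\mathcal J(2,2+2Ka_k).$$
> Start the next epoch at $x^+$.

**The meter.** To remove the parameters, the agents estimate their own regret. Let $\lambda$ be the least odd integer at least $35\log(2T)$. Divide time into *ticks* of $2D\lambda$ rounds, and call a dyadic interval of ticks a *window*.

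Cut a window $I$ of $|I|$ rounds into $\lambda$ equal intervals, called its parts. Let $\mathrm{med}_I$ be the median, over the parts, of the norm of the mean of $\bar g_t$. The *reading* $\psi_I$ is $|I|\,\mathrm{med}_I^2$ if this exceeds $64\lambda\bar\sigma^2$, and is zero otherwise.

The *charge* $\mathcal C$ of a run of ADJ is $\bar\sigma^2$ times its number of ended queries, plus $D\|g_0\|^2$ for each ended query 0. A *candidate* is a triple $(b,K,\epsilon)$ such that:

- $b/(D\lambda)$ and $1/\epsilon$ are powers of two in $[1,T^2]$;
- $K$ is zero, or a power of two with $K\ge128$ and $K^2\epsilon\le1$.

> **Algorithm 2** Metered ADJ
>
> For each budget $\widehat R=1,2,4,\dots$ not exceeding $T$, and for each candidate in turn:
>
> 1. Start ADJ from the origin.
> 2. Before each tick, add the run's charge to the readings of all windows inside the run that ended at least one tick earlier. Stop the run if the total exceeds $\widehat R$.
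>
> If all runs have been stopped, play $0$ for the remaining rounds.

## 4 LOCAL REGRET ANALYSIS

We assume $\Phi\le T$. Otherwise the minimax regret is $\Theta(T)$, by Corollary 5.3 and because playing $0$ costs at most $2LM$ per round.

### 4.1 ADJ with Known Parameters

**Theorem 4.1.** *Under Assumptions 2.1–2.4, there is a choice of $(b,K,\epsilon)$, depending only on the problem parameters, for which Algorithm 1 guarantees, for every agent $i$,*

$$\mathbb E\,\mathcal R_i(T)\le C\big(D(1+V)+T\chi^\alpha\log(eT)\big).$$

**Proof sketch.** The argument has three parts.

- For a convex loss, an epoch would decrease the loss by a constant times $B_\tau$. In general the decrease is off by a weighted sum of Bregman divergences. The jump changes the expected loss by exactly that sum when the loss is a cubic polynomial, and nearly so under Assumption 2.2.
- Interrupted epochs decrease the loss by about $K^2\epsilon^2$ on average, and the other epochs last about $K^2$ slots. This bounds the number of epochs.
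- The interruption rule also bounds the regret of an epoch, even if the loss changes abruptly during a long query.

The result is regret $O(b(1+V)+T\epsilon^2)$ with $b\approx D+\bar\sigma^2/(K\epsilon^2)$. Up to logarithms, smoothness permits $K\approx\epsilon^{-(q-1)/(2q)}$.

### 4.2 ADJ with Unknown Variation and Smoothness

**Theorem 4.2.** *Algorithm 2 uses only the graph, $T$, $L$ and $\sigma$. For every $p,M,H,V$ for which Assumptions 2.1–2.4 hold and $\Phi\le T$, it guarantees, for every agent $i$,*

$$\mathbb E\,\mathcal R_i(T)\le C\,\Phi\log^8(eT).$$

**Proof sketch.** With high probability the readings do not substantially overstate the regret, so a well-tuned run survives once $\widehat R$ is somewhat larger than $\Phi$. Any regret that the readings miss must come with many queries or much variation. Hence a badly tuned run is stopped after regret $\tilde O(\widehat R+\Phi)$.

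**Remark 4.3 (Global variation suffices).** Both proofs use Assumptions 2.1, 2.2 and 2.4 only for the global losses $f_t$. Local losses may change arbitrarily if their average changes slowly. Also $D=O(\rho^{-1/2}\log n)$ for $n\ge2$, since after that many accelerated gossip steps every entry of the mixing matrix is positive. So our network term is never worse than that of ADGT by more than logarithms.

## 5 LOWER BOUNDS ON D-ONO

Fix any connected graph and any $p\ge1$. The first bound adapts the delay argument of Anonymous (2026) to Definition 2.5.

**Theorem 5.1.** *For every decentralized algorithm, some instance satisfying Assumptions 2.1–2.4 has $\max_i\mathbb E\,\mathcal R_i(T)\ge c\min\{T,D(1+V)\}$.*

**Theorem 5.2.** *Let $1+V\le T$ and let $d$ be sufficiently large. For every decentralized algorithm, some instance satisfying Assumptions 2.1–2.4 has*

$$\frac1n\sum_i\mathbb E\,\mathcal R_i(T)\ge c\,T\min\{1,\chi\}^{\alpha}.$$

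In the proof, the oracle reveals a new direction with probability at most of order $\|\nabla f_t(x)\|^2/\sigma^2$. Each step along a hard chain therefore costs about $\sigma^2$ in regret, however the agents spread their queries over time. Combining the two theorems gives the following.

**Corollary 5.3.** *In sufficiently high dimension, every decentralized algorithm has worst-case regret $\max_i\mathbb E\,\mathcal R_i(T)\ge c\min\{T,\Phi\}$.*

**Remark 5.4 (Online learning is harder than offline optimization).** Take $n=\sigma=1$, $V=0$ and an integer $p\ge3$. Average regret $\epsilon^2$ requires $\Omega(\epsilon^{-11/3})$ rounds. In contrast, one point with $\mathbb E\|\nabla f\|\le\epsilon$ can be found with $\tilde O(\epsilon^{-3-1/p})$ queries (He, 2024). Online-to-batch conversion is optimal for $p=1$, but it loses a polynomial factor here.

## 6 CONCLUSION

We characterized the minimax individual local regret at every order of smoothness, up to one logarithm. Ignorance of the variation and the smoothness costs only further logarithms.

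**Future work.** The losses in Theorem 5.2 are bounded below but not above. Our upper bounds hold under the stronger assumption $|f_{i,t}|\le M$, but we have not shown them optimal for that subclass when $p>1$. The lower bound also uses high dimension and feedback at the played point. We leave open the rates in fixed dimension and with a separate, uncharged query point.

## A LOCAL REGRET ANALYSIS OF ADJ

We normalize $L=1$. This changes $\sigma,V,M,H$ by constant factors, and we keep the original values of $\chi$ and $\Phi$. All agents play the same points and so have the same regret $\mathcal R$. For the analysis, continue past round $T$ with loss $f_T$ and no noise.

### A.1 Basic Estimates

Let $F$ be an average of global losses, or a difference of two such averages. For every $y$ and unit vector $z$, there is a polynomial $\pi$ of degree at most three with

$$|F(y+tz)-\pi(t)|\le C|t|^{q+1}\quad\text{for all }t.\tag{2}$$

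For $p\le3$ this is Taylor's theorem. For $p>3$, the second derivative along the line is bounded, and on $[-1,1]$ it is within $C$ of its Taylor polynomial of degree $\lceil p\rceil-2$. That polynomial therefore has bounded coefficients. This bounds the fourth derivative at every base point and gives (2).

If $\|F\|_\infty\le v$, then $|\pi|\le v+Cr^{q+1}$ on $[-r,r]$. Equivalence of norms on cubics bounds $\pi'(0)$. Hence, for all $r>0$,

$$\|\nabla F\|_\infty\le C(v/r+r^q),\qquad\|\nabla F\|_\infty^2\le Cv.\tag{3}$$

The second bound is the first with $q=1$ and $r=\sqrt v$, which is valid because gradients are Lipschitz.

Let $w_j$ be the point of slot $j$, and let $F_j$ be the average of $f_t$ over the first $b$ rounds of that slot. The feedback is $\nabla F_j(w_j)+\xi_j$. The $\xi_j$ are martingale differences with conditional variance at most $\varsigma^2:=\bar\sigma^2/b$. The numbers $\nu_j=\|F_j-F_{j-1}\|_\infty$ sum to at most $V$. With $S=\lceil T/(2b)\rceil$, applying (3) inside each slot gives

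$$\mathcal R\le4b\sum_{j\le S}\|\nabla F_j(w_j)\|^2+CbV.\tag{4}$$

For $K\ge128$, put $\Delta=K^2\epsilon^2$ and $r=K^2\epsilon\log K$.

**Proposition A.1.** *There is a constant $\kappa\in(0,1)$ with the following property. Let $b\ge2D$ and $\epsilon\le1$. Suppose that either $K=0$ and $\varsigma\le\epsilon$, or $K\ge128$ and*

$$K^2\epsilon\le1,\qquad K\varsigma^2\le\kappa^2\Delta,\qquad r^{q+1}\le\kappa\Delta.\tag{5}$$

*Then ADJ satisfies $\mathbb E[\mathcal R+\mathcal C]\le C(b(1+V)+T\epsilon^2)$.*

### A.2 Analysis of One Epoch

Assume (5). Constants in this subsection do not depend on $\kappa$, and expectations are conditional on the history before the epoch.

Since $s_k\ge40$, direct calculation gives $\theta_k\le2/s_k$, $Ka_k\ge2$, $A_k\le2A_{k-1}$ and $K^2/40\le W_k\le K^2/20$. It also gives

$$\gamma_k\le s_k/4,\qquad a_k+\theta_k^2W_k\le A_k/4,\qquad W_k+A_{k-1}\le W_{k-1}.\tag{6}$$

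An epoch has at most $K^2$ slots. If it is not interrupted, it has at least $K^2/1600$.

Put $u=x_\tau$. For $1\le k\le\tau$ we have $B_k\le\Delta$ and

$$y_k-u=\sum_{j=k}^\tau g_j+\sum_{j=k+1}^\tau\gamma_jm_{j-1}.\tag{7}$$

Consequently

$$\|g_k\|\le s_k\epsilon,\quad\|m_k\|\le\epsilon,\quad\|y_k-x_{k-1}\|\le s_k\epsilon/4,\quad\|y_k-u\|\le s_k^2\epsilon.\tag{8}$$

The third bound also holds for an interrupted query.

Let $f$ be the function $F_j$ of the epoch's first slot, and let $v$ be the sum of $\nu_j$ over its other slots. Let $\delta$ be the maximum of $\|\nabla F_j-\nabla f\|_\infty$ over the epoch. By (3) and (5),

$$r^q\le\epsilon,\qquad r\delta\le C(v+\kappa\Delta),\qquad\delta^2\le Cv.\tag{9}$$

Let $\zeta_k$ be the sum of the $\xi_j$ over the slots actually played in query $k$, divided by $\lceil A_k\rceil$. It is zero if the query never starts. By optional stopping, the $\zeta_k$ are martingale differences with conditional variance at most $\varsigma^2/A_k$. Thus $Y^2:=\sum_kA_k\|\zeta_k\|^2$ satisfies $\mathbb EY^2\le\kappa^2\Delta$.

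Write $\mathrm{Br}(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$, and put

$$\Sigma=\sum_{k=1}^\tau\big[A_{k-1}\mathrm{Br}(x_{k-1},y_k)+a_k\mathrm{Br}(u,y_k)\big].$$

**Lemma A.2 (Jump).** *We have $\|x^+-u\|\le CK^2\epsilon$. Averaged over step 3 alone, $f(x^+)$ is at most $f(u)+\Sigma+C\kappa\Delta$.*

*Proof.* Let $\omega\sim\mathcal J(\mu,\Lambda)$. Its defining equation gives $\mathbb E\omega^2=\Lambda$ and $\mathbb E\omega^3=\Lambda\mu+\beta(\Lambda-\mu^2)=\Lambda$. Since $|\beta|\le3$, it also gives $|\omega|\le3\sqrt\Lambda$. The identity

$$\mathbb E\phi(\omega)=(1-\mu)\phi(0)+\mu\phi(1)+(\Lambda-\mu)\big(\phi(1)-\phi(0)-\phi'(0)\big)$$

therefore holds for $\phi=1,t,t^2,t^3$. By (2),

$$\mathbb Ef(y+\omega(x-y))\le(1-\mu)f(y)+\mu f(x)+(\Lambda-\mu)\mathrm{Br}(x,y)+C(\sqrt\Lambda\|x-y\|)^{q+1}.$$

The two jumps have $\Lambda\le2K^3/s_k^2$ and $\Lambda\le6K^3/s_k^3$, respectively. In both cases (8) gives $\sqrt\Lambda\|x-y\|\le3K^2\epsilon$. This proves the first claim, without using (5), and bounds the last term by $C\kappa\Delta$.

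When the two jumps are averaged, $f(y_k)$ cancels. What remains is $f(u)$ plus $K$ times the $k$-th term of $\Sigma$. Averaging over $k$ finishes the proof. □

**Lemma A.3 (Descent).** $\mathbb E[f(x^+)-f(y_0)+B_\tau/40]\le C(\kappa\Delta+\mathbb Ev)$.

*Proof.* Put $d_k=A_{k-1}(y_k-x_{k-1})+a_k(y_k-u)$ and $e_k=g_k-\nabla f(y_k)$. Telescoping $A_k(f(x_k)-f(u))$, with $A_0=1$, gives the identity

$$f(u)-f(x_0)+\Sigma=\sum_{k=1}^\tau\big[A_k(f(x_k)-f(y_k))+\langle\nabla f(y_k),d_k\rangle\big].$$

Smoothness gives $f(x_k)-f(y_k)\le-\frac12\|g_k\|^2+\langle e_k,g_k\rangle$. So the right side is at most

$$\sum_{k=1}^\tau\Big[\langle g_k,d_k\rangle-\tfrac12A_k\|g_k\|^2\Big]+\mathrm{Err},\qquad\mathrm{Err}=\sum_{k=1}^\tau\langle e_k,A_kg_k-d_k\rangle.\tag{10}$$

*Step 1: the main term.* Use (7) and $A_km_k=\sum_{j=1}^ka_jg_j$ to exchange the order of summation. This gives $\sum_k\langle g_k,d_k\rangle=\sum_kQ_k$, where

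$$Q_k=a_k\|g_k\|^2-A_{k-1}(\gamma_k-1)\langle g_k,m_{k-1}\rangle+A_{k-1}\gamma_k\|m_{k-1}\|^2.$$

Since $A_{k-1}(\gamma_k-1)=2\theta_k(1-\theta_k)W_k$, expanding $\|m_k\|^2$ yields

$$Q_k+W_k\|m_k\|^2=(a_k+\theta_k^2W_k)\|g_k\|^2+\big(A_{k-1}+(1-\theta_k^2)W_k\big)\|m_{k-1}\|^2.$$

By (6), this is at most $\frac14A_k\|g_k\|^2+W_{k-1}\|m_{k-1}\|^2$. The first sum in (10) is thus at most $-\frac14\sum_{k=1}^\tau A_k\|g_k\|^2-\frac{K^2}{40}\|m_\tau\|^2$. For query 0 we have $e_0=\zeta_0$, so

$$f(x_0)\le f(y_0)-\tfrac14\|g_0\|^2+\|\zeta_0\|^2.\tag{11}$$

Together these give $f(u)+\Sigma\le f(y_0)-B_\tau/40+Y^2+\mathrm{Err}$.

*Step 2: drift.* We have $\|e_k-\zeta_k\|\le\delta$, and (8) gives $\|A_kg_k-d_k\|\le4K^2\epsilon/s_k$. Replacing $e_k$ by $\zeta_k$ therefore changes $\mathrm{Err}$ by at most $4r\delta\le C(v+\kappa\Delta)$.

*Step 3: noise.* Three sums remain.

- By Cauchy–Schwarz, $\sum_kA_k\langle\zeta_k,g_k\rangle\le Y\sqrt\Delta$, whose mean is at most $\kappa\Delta$.
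- The terms $A_{k-1}\langle\zeta_k,y_k-x_{k-1}\rangle$, over all started queries, are martingale differences with second moment at most $\Delta\varsigma^2$. By Doob's inequality, their largest absolute partial sum has mean at most $2\kappa\Delta$.
- Put $Z_j=\sum_{k=1}^ja_k\zeta_k$. By (7) and (8), $|\sum_ka_k\langle\zeta_k,y_k-u\rangle|\le2\epsilon\sum_{j=1}^{K-40}s_j\|Z_j\|$. Moreover $\mathbb E\|Z_j\|^2\le4K^2\varsigma^2\sum_{k\le j}s_k^{-4}\le CK^2\varsigma^2s_j^{-3}$. The mean of this term is therefore at most $CK^{3/2}\epsilon\varsigma\le C\kappa\Delta$.

Lemma A.2 now gives the claim. □

**Lemma A.4 (Interruptions).** $\Delta\,\mathbb P(\text{the epoch is interrupted})\le C(\mathbb EB_\tau+\kappa\Delta+\mathbb Ev)$.

*Proof.* Suppose that query $k=\tau+1$ is interrupted. Put $\Gamma=2\|g_\tau\|+\|\zeta_\tau\|+\gamma_k\|m_\tau\|$. Comparing $y_k$ with $y_\tau$ gives, for every slot $j$ of the epoch,

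$$\|\nabla F_j(y_k)\|\le\Gamma+2\delta,\qquad A_k\Gamma^2\le C(B_\tau+Y^2).\tag{12}$$

At the interruption, $\|g_k\|\le\Gamma+2\delta+\|\zeta_k\|$ and $K\|m_k\|\le K\|m_\tau\|+2\sqrt{A_k}\|g_k\|$. Hence

$$\sqrt\Delta<\sqrt{B_k}\le C(\sqrt{B_\tau}+Y+K\delta).$$

Multiply by $\sqrt\Delta$, and use $K\sqrt\Delta\le r$ and Young's inequality. This gives $\Delta\le C(B_\tau+Y^2+r\delta)$. Take expectations and apply (9). □

**Lemma A.5 (Regret of an epoch).** *Let $\Xi$ be the largest norm of a sum of consecutive $\xi_j$ within the epoch. Then*

$$\sum_{j\in\mathrm{epoch}}\|\nabla F_j(w_j)\|^2\le C\big(B_\tau+Y^2+\Delta+v+\Xi v/r\big).$$

*Proof.* Let $I$ be the slots of a query $k\ge1$, omitting the last slot if the query is interrupted. Let $h_j=\nabla F_j(y_k)$, and let $v_I$ be the variation within $I$. No slot of $I$ triggered an interruption, so all initial sums of the feedback have norm at most $\lceil A_k\rceil s_k\epsilon\le r$. Every sum of consecutive $h_j$ therefore has norm at most $2(r+\Xi)$.

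Suppose the first $h_j$ equals $h'+h''$. We claim that

$$\sum_{j\in I}\|h_j\|^2\le CA_k(\|h'\|^2+\epsilon^2)+C(r+\Xi)(\|h''\|+v_I/r).\tag{13}$$

Split $I$ into pieces, starting a new piece whenever the variation since the start of the current piece exceeds $r\epsilon$. Let $\bar h_j$ be the first vector of the piece containing $j$. By (3) and (9), $\|h_j-\bar h_j\|\le C\epsilon$, and the increments of $\bar h$ have total norm at most $Cv_I/r$. Write

$$\sum\|h_j\|^2=\sum\langle h_j,h_j-\bar h_j+h'\rangle+\sum\langle h_j,\bar h_j-h'\rangle.$$

Young's inequality on the first sum and summation by parts on the second prove (13).

For $k\le\tau$, the mean of the $h_j$ is $g_k-\zeta_k$. By (3), we can take $\|h'\|\le\|g_k\|+\|\zeta_k\|+C\epsilon$ and $\|h''\|\le Cv_I/r$.

For the interrupted query, (9) and (12) allow $\|h'\|\le\Gamma+C\epsilon$ and $\|h''\|\le Cv/r$. Its omitted slot costs at most $(\Gamma+2\delta)^2\le C(B_\tau+Y^2+v)$.

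Query 0 costs at most $2\|g_0\|^2+2\|\zeta_0\|^2$. Summing, and using $\sum_kA_k\epsilon^2\le\Delta$, proves the lemma. □

### A.3 Proof of Proposition A.1

Let $\mathcal N\le S$ be the number of epochs that start by slot $S$. Whether an epoch is counted is known when it starts, so the conditional bounds above can be summed. On every sample path, the sum over epochs of $f(y_0)-f(x^+)$ is at most $M+2V$, and the sum of $v$ is at most $V$.

If $K=0$, then $x^+=x_0$, and (11) gives $\mathbb E\sum\|g_0\|^2\le C(1+V+S\epsilon^2)$. The claim follows from (4) and $\bar\sigma^2\le b\epsilon^2$.

Otherwise put $X=\mathbb E\sum_{\rm epochs}B_\tau$. At most $1+1600S/K^2$ epochs are uninterrupted. Lemmas A.3 and A.4 give

$$X\le C(1+V+\kappa\Delta\,\mathbb E\mathcal N),\qquad\Delta\,\mathbb E\mathcal N\le\Delta+1600S\epsilon^2+C(X+V+\kappa\Delta\,\mathbb E\mathcal N).$$

Fix $\kappa$ small enough to absorb the terms containing it. Since $\Delta\le1$,

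$$X+\Delta\,\mathbb E\mathcal N\le C(1+V+S\epsilon^2).\tag{14}$$

Let $\Xi_j$ be the largest norm of a sum of consecutive noise terms within $K^2$ slots of slot $j$. Doob's inequality gives $\mathbb E\Xi_j\le CK\varsigma\le Cr$. The $\nu_j$ are deterministic, so

$$\mathbb E\sum_{\rm epochs}\Xi v\le\sum_j\nu_j\,\mathbb E\Xi_j\le CrV.$$

Lemma A.5, (4) and (14) now bound $\mathbb E\mathcal R$ as claimed. Finally, (5) gives $K\bar\sigma^2\le b\Delta$. The charge of an epoch is thus at most $b(\Delta+B_\tau)$, and (14) bounds $\mathbb E\mathcal C$ as well. □

### A.4 Proof of Theorem 4.1

Let $\epsilon$ be the largest power of two with $\epsilon^2\le\max\{\chi^\alpha,1/T\}$. Put $\ell=\log(eT)$ and

$$K_*=c_0(\epsilon^{q-1}\ell^{q+1})^{-1/(2q)},\qquad b_*=\max\Big\{2D,\frac{C_0\bar\sigma^2}{K_*\epsilon^2}\Big\},$$

where $c_0=\min\{1/2,\kappa^{1/(2q)}\}$ and $C_0=\max\{128,2/\kappa^2\}$. If $K_*<128$, take $K=0$. Otherwise let $K$ be the largest power of two at most $K_*$, so that $\log K\le\ell$.

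The hypotheses of Proposition A.1 then hold for every integer $b\ge b_*$. Moreover,

$$b_*(1+V)\le2D(1+V)+C\ell T\chi\,\epsilon^{-(3q+1)/(2q)}\le2D(1+V)+C\ell T\chi^\alpha,$$

and $T\epsilon^2\le1+T\chi^\alpha$. Take $b=\lceil b_*\rceil$. □

### A.5 Proof of Theorem 4.2

**Step 1: a crude bound.** Within a run, consecutive points differ by at most $C$, by (8) and the first claim of Lemma A.2. The exception is the move after query 0, which has length $\|g_0\|$. That move is made only if $D\|g_0\|^2\le\widehat R$. Thus every move has length at most $C+\sqrt{\widehat R/D}$, and $\mathcal R\le CT^4$ on every sample path.

We may therefore assume that $T$ exceeds any given constant. Then the parameters of Appendix A.4, with $b$ rounded up to the grid, form a candidate. Call it *good*. From any starting time, if never stopped, it has $\mathbb E[\mathcal R+\mathcal C]\le C\lambda\Phi$. There are $O(\lambda^3)$ candidates and $O(\lambda)$ budgets.

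**Step 2: accuracy of the readings.** Let $h_t$ be the gradient of $f_t$ at the played point. Call a part of window $I$ *quiet* if the mean of $\bar g_t-h_t$ over it has norm at most $4\bar\sigma\sqrt{\lambda/|I|}$. Given the past, each part fails to be quiet with probability at most $1/16$.

Let $\mathcal G$ be the event that, in every window within the horizon, more than two thirds of the parts are quiet. The Azuma–Hoeffding inequality gives $\mathbb P(\mathcal G^c)\le2Te^{-\lambda/7}\le T^{-4}$. By Step 1, $\mathcal G^c$ contributes $O(1)$ to the expected regret.

Let $\mathrm{osc}_I=\max_{t,t'\in I}\|h_t-h_{t'}\|$. On $\mathcal G$,

$$\frac{\psi_I}{24}\le\sum_{t\in I}\|h_t\|^2\le C\big(\psi_I+\lambda\bar\sigma^2+|I|\,\mathrm{osc}_I^2\big).\tag{15}$$

For the left inequality, suppose $\psi_I>0$. At least $\lambda/6$ parts are quiet and have observed norm at least $\mathrm{med}_I$. On each of them, the mean of $h_t$ has norm at least $\mathrm{med}_I/2$. For the right inequality, compare each $h_t$ with the mean over one quiet part whose observed norm is at most $\mathrm{med}_I$.

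**Step 3: the regret of any run.** Work on $\mathcal G$, with $\epsilon$ as in Appendix A.4. Consider a run with budget $\widehat R$, and remove its last two ticks. The test passed before its last tick, so the charge at that time and the readings within the remainder sum to at most $\widehat R$.

Partition each query's share of the remainder into $O(\lambda)$ windows. Repeatedly halve any window that has more than one tick and variation above $\epsilon^{1+1/q}$. At each scale, at most $V\epsilon^{-1-1/q}$ windows are halved.

By (3), each final window either has $\mathrm{osc}_I\le C\epsilon$, or is a single tick on which $\mathrm{osc}_I^2$ is at most $C$ times its variation. Summing (15) bounds the regret of the remainder by

$$C\lambda^2\big(\widehat R+\bar\sigma^2(1+V)\epsilon^{-1-1/q}\big)+CT\epsilon^2+CD\lambda V\le C\lambda^2(\widehat R+\Phi).$$

Here we used $\chi\epsilon^{-1-1/q}\le C\epsilon^{(5q-1)/(2q)}\le C\epsilon^2$.

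The first tick of a run is played at the origin and costs at most $CD\lambda$. By Step 1 and (3), each later tick costs at most $C$ times the previous one, plus $C\lambda(D(1+V)+\widehat R)$. So the bound $C\lambda^2(\widehat R+\Phi)$ holds for the whole run.

**Step 4: summing the runs.** By (15), on $\mathcal G$ the total tested in a run is at most $\mathcal C+C\lambda\mathcal R$. By Markov's inequality, the probability that $\mathcal G$ holds and the good run with budget $\widehat R$ is stopped is at most $C\lambda^2\Phi/\widehat R$. Budget $2\widehat R$ is reached only if that run is stopped.

Treat the final play of $0$, which costs at most $CT$, as one more run with the first budget above $T$. The sum of the budgets reached has expectation at most $C\lambda^3\Phi$ on $\mathcal G$. Each budget has $O(\lambda^3)$ runs, so Step 3 gives $\mathbb E\mathcal R\le C\lambda^8\Phi$. □

## B LOWER BOUNDS OF D-ONO

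Auxiliary notation in this appendix is independent of Appendix A.

### B.1 Proof of Theorem 5.1

Let $n\ge2$, and take two agents at distance $D$. One of them, say $i$, is at distance at least $\lceil D/2\rceil$ from at least half of all agents. Give those agents the loss $c\cos([x]_1+\varphi)$, give the others zero, and use exact feedback. For $n=1$, give this loss to the only agent.

Draw a fresh uniform phase $\varphi\in[0,2\pi)$ every $\lceil D/2\rceil$ rounds, for at most $1+\lfloor V\rfloor$ periods, and then keep it fixed. For small $c$, all assumptions hold.

During each period, the decisions of agent $i$ are independent of the current phase. Its expected regret per round is therefore at least $c^2/8$. Averaging over the phases yields a fixed instance with the claimed regret. □

### B.2 Hard-to-Learn Function

**Lemma B.1 (Carmon et al., 2021, Lemmas 2 and 3 with $\mu=1$).** *For $\beta\ge1$, let $\Upsilon(y)=120\int_1^y\frac{t^2(t-1)}{1+(t/\beta)^2}dt$. Then $\Upsilon\ge0$, $\Upsilon(0)\le10$, $\Upsilon'(0)=0$ and $(y-1)\Upsilon'(y)\ge0$. For $k\ge2$, $|\Upsilon^{(k)}|\le C_k\beta^{4-k}$. With $y_0=1$, the function*

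$$\bar f(y_1,\dots,y_{m+1})=\frac12\sum_{j=1}^{m+1}(y_{j-1}-y_j)^2+\sum_{j=1}^m\Upsilon(y_j)$$

*satisfies $\|\nabla\bar f(y)\|>1/4$ whenever $y_m=y_{m+1}=0$.*

Following the idea of Zhou (2026), we lengthen each link of this chain into a quadratic path. For $h\in(0,1]$, put

$$K=\lceil h^{-(q-1)/2}\rceil,\qquad m=\lceil K^2/h^2\rceil,\qquad N=(m+1)K.$$

Take $\beta=1$ if $p\le3$, and $\beta=1/h$ otherwise. For $z\in\mathbb R^N$, let $\hat z_0=h/\sqrt K$. For $i\ge1$, let $\hat z_i=z_i/\sqrt K$ if $K$ divides $i$, and $\hat z_i=z_i$ otherwise. Define

$$P(z)=\frac1{21}\Big[\frac12\sum_{i=1}^N(\hat z_{i-1}-\hat z_i)^2+\frac{h^2}{K^2}\sum_{j=1}^m\Upsilon(z_{jK}/h)\Big].$$

Call a smooth function *regular* if its derivatives of orders $2,\dots,\max\{2,\lceil p\rceil\}$ are bounded and it satisfies the Hölder condition of Assumption 2.2, all with constants depending only on $p$. A sum of regular functions of disjoint blocks of variables is regular. This is because a block-diagonal tensor of order at least two has the norm of its largest block.

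**Lemma B.2.** *The function $P$ has the following properties.*

1. *It is regular and nonnegative, and $P(0)\le1$.*
2. *If $z$ is supported on the first $k$ coordinates, then $\nabla P(z)$ is supported on the first $k+1$.*
3. *If $z_{mK}=z_N=0$, then $\|\nabla P(z)\|\ge ch^q$.*
4. *$\langle\nabla P(z),z\rangle\to\infty$ as $\|z\|\to\infty$.*

*Proof.* The quadratic part has Hessian norm at most $4$. The $k$-th derivative of each remaining term is at most $C_kh^{q+1-k}\beta^{4-k}$. For $p>3$, this equals $C_k$. For $1<p\le3$, it is bounded when $k\le\lceil p\rceil$, and the derivative of order $\lceil p\rceil$ changes over a distance $t$ by at most

$$C\min\{h^{p+1-\lceil p\rceil},h^{p-\lceil p\rceil}t\}\le Ct^{p+1-\lceil p\rceil}.$$

For $p=1$, only $k=2$ is needed. The rest of item 1, and item 2, follow directly from Lemma B.1.

For item 3, put $y_j=z_{jK}/h$. For $1\le j\le m+1$, let $t^j\in\mathbb R^N$ be the direction that changes $\hat z_i$ by $K^{-1/2}(1-|i-jK|/K)_+$. The quadratic terms telescope along each path, so

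$$\langle\nabla P(z),t^j\rangle=\frac{h}{21K^2}\,\partial_j\bar f(y).$$

We have $\|t^j\|^2\le3$, and each coordinate lies in the supports of at most two of the $t^j$. Hence $\sum_j\langle\nabla P,t^j\rangle^2\le6\|\nabla P\|^2$. Lemma B.1 gives $\|\nabla P\|\ge ch/K^2\ge ch^q$.

Item 4 holds because the quadratic part is strongly convex and $y\Upsilon'(y)$ is bounded below. □

### B.3 Proof of Theorem 5.2

We may assume $\sigma>0$. Split the horizon into $J=1+\lfloor V\rfloor$ phases, each of at least $T/(2J)$ rounds. All agents receive the same loss. We will choose a large $R\ge1$, then a small $\delta>0$, and finally a large $d$.

**Step 1: the losses.** Fix a smooth nondecreasing $\Psi$ with $\Psi(t)=0$ for $t\le2$ and $\Psi(t)=t-3$ for $t\ge4$. For $Z=(z^1,\dots,z^J)\in\mathbb R^{JN}$, let

$$Q_j(Z)=P(z^j)+\sum_{l\ne j}\Psi(P(z^l)).$$

Since $\|\nabla P\|^2\le CP$, the gradient of $P$ is bounded within unit distance of the set where $\Psi''(P)\ne0$. The chain rule shows that $\Psi\circ P$ is regular, and hence so is $Q_j$. Also $Q_j\ge0$, $Q_j(0)\le1$ and $\|Q_j-Q_{j+1}\|_\infty\le8$.

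Let $U$ have uniformly random orthonormal columns $u_1,\dots,u_{JN}\in\mathbb R^d$. Fix a smooth $\phi$ with values in $[0,1]$, equal to $1$ on $[0,4]$ and to $0$ on $[5,\infty)$. The loss in phase $j$ is

$$f(x)=c_1\big[\phi(\|x\|/R)\,Q_j(U^\top x)+C_1R^2\Psi(\|x\|/R)\big].$$

On the ball of radius $6R$ we have $Q_j\le CR^2$ and $\|\nabla Q_j\|\le CR$. Derivatives of order $k\ge1$ of the two radial factors are $O(R^{-k})$. By the product rule, the first summand is regular and has gradient norm at most $CR$, and $R^2\Psi(\|x\|/R)$ is regular too.

Choose the constant $C_1$ so that $\|\nabla f\|\ge c_1$ for $\|x\|\ge4R$. Then choose $c_1\le1/8$ so that Assumptions 2.1 and 2.2 hold. Neither choice depends on $R$. Each of the $J-1$ changes of phase contributes at most $1$ to the variation, so Assumption 2.4 holds.

**Step 2: large gradients.** Let $Z=U^\top x$. We claim that, in phase $j$,

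$$\|\nabla f(x)\|\ge ch^q\quad\text{whenever }|z^j_{mK}|,|z^j_N|\le\delta.\tag{16}$$

For small $\delta$, Lemma B.2 gives $\|\nabla P(z^j)\|\ge ch^q$. We may assume $\|\nabla f(x)\|<c_1$, and hence $\|x\|<4R$. Then $\nabla f/c_1=U\nabla Q_j(Z)+\mu x$, where $\mu\ge0$, and $\mu=0$ unless $\|x\|>2R$.

By item 4 of Lemma B.2, there are $R_0$ and $C_2$, independent of $R$, such that $\langle\nabla P(z),z\rangle\ge0$ for $\|z\|\ge R_0$ and $\langle\nabla Q_j(Z),Z\rangle\ge-C_2$ everywhere. Taking the inner product of $\nabla f/c_1$ with $x$ gives $\mu\le(1+C_2)/R$.

The component of $\nabla f/c_1$ in block $j$ is $\nabla P(z^j)+\mu z^j$. If $\|z^j\|\ge R_0$, its norm is at least $\|\nabla P(z^j)\|$. Otherwise its norm is at least $\|\nabla P(z^j)\|-\mu R_0$. Taking $R$ large proves (16).

**Step 3: the oracle.** For $\|x\|>5R$, return the exact gradient, which does not depend on $U$. Otherwise let

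$$k=\max\big(\{(j-1)N\}\cup\{l:|\langle u_l,x\rangle|>\delta\}\big).$$

The gradient has the form $c_1\phi\,U\nabla Q_j(Z)+\mu'x$. Here $\mu'$ depends only on $\|x\|$ and $Q_j(Z)$, and $|\mu'|\le C$. Let $\tilde g$ be the same expression with all coordinates of $Z$ after the $k$-th set to zero. Then $\|\nabla f-\tilde g\|\le C\delta\sqrt{JN}$.

By item 2 of Lemma B.2, and because $\Psi'(P(0))=0$, we can write $\tilde g=g^0+g^1$. The vector $g^1$ is the $u_{k+1}$ term of the first summand, and $g^0$ and the coefficient of $g^1$ depend only on $x,u_1,\dots,u_k$. Moreover $g^1=0$ if $k=jN$. Since $|\langle x,u_{k+1}\rangle|\le\delta$,

$$\|g^1\|\le\|\nabla f(x)\|+C\delta\sqrt{JN}.\tag{17}$$

For a vector $w$, let $\mathrm{sp}(w)$ equal $w/\pi$ with probability $\pi=\min\{1,2\|w\|^2/\sigma^2\}$, and zero otherwise. It has mean $w$ and variance at most $\sigma^2/2$. The oracle returns

$$g^0+\mathrm{sp}(g^1)+\mathrm{sp}(\nabla f-\tilde g),$$

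using independent coins. This satisfies Assumption 2.3. Call a query a *success* if $\mathrm{sp}(g^1)\ne0$, and let $X_j$ count the successes in phase $j$. By (17),

$$\sigma^2\,\mathbb E\sum_jX_j\le4\sum_i\mathbb E\mathcal R_i(T)+CnTJN\delta^2.\tag{18}$$

**Step 4: directions are found only by successes.** Order the $nT$ queries by round and then by agent. Consider a simulated game with a pointer $l$, set to $(j-1)N$ at the start of phase $j$. Its oracle computes $k$ from $u_1,\dots,u_l$ only and omits the last term of the answer. On a success it sets $l\leftarrow\max\{l,k+1\}$. Each success raises $l$ by at most one, and $l\le jN$ throughout phase $j$.

The simulated history, including the value of $l$, depends on $U$ only through $u_1,\dots,u_l$. Given that history and these columns, each later column is uniform on the unit sphere of their orthogonal complement. Its inner product with a query of norm at most $5R$ exceeds $\delta$ in absolute value with probability at most $25R^2/(\delta^2(d-JN))$.

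Couple the real and simulated games using the same $U$, seed and coins. They agree until such an inner product occurs or the omitted term is nonzero. The latter has probability at most $C\delta^2JN/\sigma^2$ per query. Choose $\delta$ small and then $d$ large, so that with probability at least $1/2$ neither ever happens.

**Step 5: counting.** On this event, consider phase $j$. If $X_j<mK$, then coordinates $mK$ and $N$ of block $j$ stay beyond the pointer. Every query of the phase then has $\|\nabla f\|\ge ch^q$, by (16) or by the choice of $C_1$. Otherwise $X_j\ge mK\ge h^{-(3q+1)/2}$. In both cases

$$\sum_{i}\sum_{t\in\text{phase }j}\|\nabla f_t(x_{i,t})\|^2+\sigma^2X_j\ge c\min\Big\{\frac{nT}{J}h^{2q},\ \sigma^2h^{-(3q+1)/2}\Big\}.$$

Sum over $j$, take expectations, and apply (18) with $\delta$ small. Since $J\ge(1+V)/2$,

$$\frac1n\sum_i\mathbb E\mathcal R_i(T)\ge cT\min\big\{h^{2q},\ \chi h^{-(3q+1)/2}\big\}.$$

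With $h=\min\{1,\chi\}^{2/(7q+1)}$, the right side is $cT\min\{1,\chi\}^\alpha$. The bound holds on average over $U$, and hence for some fixed $U$. □
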